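# Sharp Rates for Preference Distribution Matching on Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite representation of a Pareto front (PF) matches a preference distribution when each of its $N$ solutions stands for the same share of preference-weighted area. For $M$ objectives, Jiang, Sattigeri and Chen (2026) proved that their SURFACE iteration reduces the mismatch linearly to a floor of $O(N^{-2/(M-1)})$. Under the same regularity assumptions and weaker solver requirements, we lower the floor to $O(N^{-3/(M-1)})$.

We then determine, up to constants, the smallest mismatch that any deterministic method can guarantee with a given query budget. With $\Theta(N)$ queries and cells specified in weight space, it is $\Theta(N^{-3/(M-1)})$ for $M\ge3$. With cells specified in objective space, it is $\Theta(N^{-4/(M-1)})$ for $M\le6$. For $M\ge7$ the boundary of the front changes the exponent, which we also identify. A multilevel method attains these rates with $O(N)$ inner steps in total.

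## 1 Introduction

Multi-objective optimization minimizes a vector $f=(f_1,\dots,f_M)$ over a feasible set $\mathcal X$. Its nondominated values form the PF, which for regular problems is a surface of dimension $d:=M-1$. Scalarization produces one point of this surface from each weight vector.

Given a preference profile $\vartheta>0$, one would like $N$ weights whose points represent equal shares of $\vartheta$-weighted area. The largest relative deviation from equal shares is the *residual* $\widehat{\mathcal R}_\vartheta$. Since the surface is unknown, it must be learned from scalarized solves.

The best guarantee we know is Theorem 1 of Jiang, Sattigeri and Chen (2026), cited below as JSC. For Tchebycheff scalarization (TS) with $C^{3,1}$ problem data, their method SURFACE reaches residual $O(N^{-2/d})$. They give no lower bound. This leaves two questions.

> *(Q1) Is the floor $N^{-2/d}$ forced by the assumptions?*
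>
> *(Q2) What is the smallest residual achievable with $N$ solutions and $n$ queries to the problem?*

Our contributions are as follows.

- **C1)** Section 2 shows that the PF chart has one more derivative than JSC use. It also shows that a decision with error $e$ determines a chart value with error $O(e^2)$.
- **C2)** Section 3 gives a new realization of the SURFACE iteration, and a multilevel method that samples more densely near boundaries.
- **C3)** Theorem 1 answers (Q1) negatively. The iteration converges linearly to $O(N^{-3/d})$, for the density and for the residual.
- **C4)** Theorems 2 and 3 answer (Q2). They give matching upper and lower bounds in both $N$ and $n$, for every integer smoothness order.

Table 1 compares the results under the assumptions of JSC. The two kinds of cells and the two kinds of values are defined in Section 2.

| Result | Cells | Residual | Total inner steps | Initial accuracy |
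|---|---|---|---|---|
| JSC, Theorem 1 | weight | $N^{-2/d}$ | $N\log^2N$ | $N^{-3/d}$ |
| Theorem 1, plain values | weight | $N^{-3/d}$ | $N\log^2N$ | $N^{-1/d}$ |
| Theorem 1, corrected values | weight | $N^{-3/d}$ | $N\log N$ | constant |
| Theorems 2–3 (sharp) | weight | $N^{-4}$ if $M=2$; $N^{-3/d}$ if $M\ge3$ | $N$ | constant |
| Theorems 2–3 (sharp) | front | $N^{-4/d}$ if $M\le6$; $N^{1/d-4/(d-1)}$ if $M\ge7$ | $N$ | constant |

*Table 1: Orders of magnitude for a linearly convergent inner solver.*

**Related work.** SURF (Jiang, Huang and Chen, 2026) obtains an $O(N^{-2})$ floor for bi-objective weighted sums. JSC treat general $M$ and $\vartheta$. The problem formulation, the residual and the outer loop of Algorithm 1 are theirs. Bergou et al. (2020) bound the cost of following a Pareto set on a fixed weight grid, and Sampaio (2025) proves lower bounds for Pareto stationarity. Equal-measure partitions of a *known* space are constructed by Skriganov (2015), Gigante and Leopardi (2015) and Voinov (2026).

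Several of our tools are classical:

- The extra derivative comes from the envelope theorem (see Fiacco, 1976).
- The reconstruction uses local polynomial reproduction (Wendland, 2005).
- The cells are a balanced version of Skriganov's recursive boxes.
- The corrected value is the optimal value of a linearization, or prox-linear, subproblem (Pshenichnyj, 1994; Drusvyatskiy and Lewis, 2016).
- The coarse-to-fine solves are nested iteration (Hackbusch, 1985).
- The high accuracy of area under closest-point projection is known from surface finite elements (Dziuk, 1988; Demlow, 2009). See also Floater et al. (2007) for high-order area estimates.
- The lower bounds use perturbations hidden between queries (Bakhvalov, 1959; Novak, 1988).

To our knowledge, the resulting rates, their dependence on the type of cell, and their optimality are new.

**Notation.** Fix $0<\delta<1/M$ and let $\Omega=\{w:\mathbf 1^\top w=1,\ w_m\ge\delta\}$. Derivatives in $w$, interiors, boundaries and the volume $|\cdot|$ refer to the hyperplane containing $\Omega$. We write $u=w-\mathbf 1/M$ and $h=N^{-1/d}$. The open $\ell$-neighborhood of a set $G$ is $U_\ell(G)$. An *$\ell$-net* is a maximal $\ell$-separated subset of $\Omega$. Constants $c,C>0$ may depend on the dimensions and on the regularity bounds of the problem. They never depend on $N$, the query budget, the round or the damping.

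## 2 Pareto-Front Geometry and Cell Masses

### 2.1 Smoother PF Charts from TS

For a reference point $z$ and a weight $w\in\Omega$, TS solves

$$\min_{x\in\mathcal X,\ s\in\mathbb R}\ s\quad\text{subject to}\quad f_m(x)-z_m\le s\,w_m,\qquad m=1,\dots,M.\tag{1}$$

Fix an integer $r\ge3$. **The assumptions of JSC imply the following three with $r=4$.**

**Assumption 1 (Regular TS).** The set $\mathcal X$ is compact, and $z_m<\min_{\mathcal X}f_m$ for all $m$. For each $w\in\Omega$, problem (1) has exactly one solution $(x^\star(w),s^\star(w))$, and all $M$ displayed constraints are active there. The solution satisfies linear independence of the active constraint gradients (LICQ), strict complementarity and the second-order sufficient condition.

**Assumption 2 (Smooth data).** We have $\mathcal X=\{x:c_1(x)\le0,\ c_2(x)=0\}$ with $c_2$ affine. On an open convex neighborhood of $\mathcal X$, the maps $f$ and $c_1$ are $C^{r-1,1}$ and the components of $c_1$ are convex.

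**Assumption 3 (Preference).** The known function $\vartheta$ is positive and $C^2$ on a neighborhood of $f(x^\star(\Omega))$.

Since the constraints in (1) are active, the PF chart is

$$P^\star(w):=f(x^\star(w))=z+s^\star(w)\,w.$$

**Proposition 1 (One extra derivative).** *Under Assumptions 1–2, $x^\star\in C^{r-2,1}(\Omega)$ and $s^\star\in C^{r-1,1}(\Omega)$.*

For a positive function $S$, let $J_S$ be the area factor of the map $w\mapsto z+S(w)w$. Define

$$F[S](w)=\vartheta\big(z+S(w)w\big)\,J_S(w),\qquad \rho[S]=F[S]\Big/\int_\Omega F[S].$$

The target weight density is $\rho_\vartheta=\rho[s^\star]$. Let $\mathcal D_\Lambda$ be the convex set of $\Lambda$-Lipschitz probability densities on $\Omega$ with values in $[1/\Lambda,\Lambda]$.

**Lemma 1 (Variation of area).** *We have*

$$J_S=S^{d-1}\sqrt{(S+u\cdot\nabla S)^2+\|\nabla S\|^2/M}.\tag{2}$$

*There are $a_0,\Lambda>0$ such that $\mathcal D_\Lambda$ contains the uniform density and the following holds whenever $\|\phi\|_{C^2}\le a_0$. The density $\rho[s^\star+\phi]$ lies in $\mathcal D_\Lambda$, and*

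$$\|\rho[s^\star+\phi]-\rho_\vartheta\|_\infty\le C\|\phi\|_{C^1},\tag{3}$$

$$F[s^\star+\phi]-F[s^\star]=a\phi+V\cdot\nabla\phi+O(\|\phi\|_{C^1}^2),\tag{4}$$

*where $a$ and $V$ are $C^1$ and do not depend on $\phi$. For a polyhedral set $\tau\subseteq\Omega$ with outer normal $\nu$,*

$$\int_\tau\big(F[s^\star+\phi]-F[s^\star]\big)=\int_\tau(a-\operatorname{div}V)\phi+\int_{\partial\tau}\phi\,V\cdot\nu+O\big(|\tau|\,\|\phi\|_{C^1}^2\big).\tag{5}$$

### 2.2 Weight Cells and Front Cells

For a partition $\tau_1,\dots,\tau_N$ of $\Omega$, the residual of JSC is

$$\widehat{\mathcal R}_\vartheta=\max_i\Big|N\int_{\tau_i}\rho_\vartheta-1\Big|.$$

A method can specify the partition in two ways.

- **Weight cells.** It outputs the Borel sets $\tau_i$ themselves.
- **Front cells.** It outputs a Borel partition $Y_1,\dots,Y_N$ of objective space, and $\tau_i=\{w\in\Omega:P^\star(w)\in Y_i\}$.

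Weight cells are the special case in which the $Y_i$ are cones with apex $z$. The theorem of JSC concerns weight cells. Voronoi cells of the returned objective vectors are an example of front cells.

In both cases we require $\operatorname{diam}\tau_i=O(h)$, so that each solution is close to the patch it represents. Without this requirement, finely interleaved cells would have arbitrarily small residual with no queries at all.

Equation (5) explains why the two types differ. Relative to the cell volume, an error on a cell wall weighs $1/h$ times more than an error inside the cell. Front cells can have walls perpendicular to the surface. This removes the wall term everywhere except on $\partial\Omega$.

### 2.3 Chart Values from Inexact Solutions

Given $x\in\mathcal X$, we estimate $s^\star(w)$ by the *plain value* $\mathbf 1^\top(f(x)-z)$ or by the *corrected value*

$$\sigma(w,x)=\min_p\Big\{\max_m\frac{f_m(x)-z_m+\nabla f_m(x)^\top p}{w_m}+\frac{\|p\|^2}{2}\ :\ c_1(x)+Dc_1(x)p\le0,\ \ c_2(x+p)=0\Big\}.$$

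The plain value needs only the objective vector. The corrected value costs one gradient evaluation and one convex quadratic program. It does not require the active set.

**Lemma 2 (Value accuracy).** *Let $w\in\Omega$, $x\in\mathcal X$ and $e=\|x-x^\star(w)\|$. The plain value is within $Ce$ of $s^\star(w)$, and the corrected value is within $Ce^2$.*

Appendix A proves the results of this section.

## 3 The Algorithms

Both algorithms use two operations, constructed in Appendix B.

- The reconstruction operator $Q_b$ blends local polynomials of degree $r-1$, fitted on patches of size comparable to the *bandwidth* $b$.
- The mass equidistribution step $\operatorname{MEQ}_N(\rho)$ returns $N$ labeled cells of equal $\rho$-mass, with one weight in each. The cells have diameter at most $C_{\rm d}h$ for a constant $C_{\rm d}\ge1$.

We use the solver model of JSC. A *call* performs $K$ inner steps at a weight $w$. At every warm start $x$ that is encountered, it returns $x^+\in\mathcal X$ with

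$$\|x^+-x^\star(w)\|\le\eta_K\|x-x^\star(w)\|.$$

**Algorithm 1 (SURFACE with shrinking bandwidth).** Fix a damping $\alpha\in(0,1]$ and an initial bandwidth $\bar b$. Let $\rho_0$ be uniform. For $t=0,1,\dots$:

1. Obtain weights $w_i^{(t)}$ and their cells from $\operatorname{MEQ}_N(\rho_t)$.
2. For each $i$, make one call at $w_i^{(t)}$ from $x_i^{(t-1)}$ to obtain $x_i^{(t)}$.
3. Set $b_t=\max\{C_{\rm d}h,\ \bar b\,(1-\alpha/2)^{t/(r-1)}\}$. Apply $Q_{b_t}$ to the plain or the corrected values to obtain $S_t$.
4. Set $\rho_{t+1}=(1-\alpha)\rho_t+\alpha\rho[S_t]$.

The wide early bandwidths prevent early solver errors from being amplified by powers of $1/h$.

The second algorithm takes a budget $n\ge N$. Set $A=N^{1/d}$ for weight cells and $A=1$ for front cells. This is the order of the total wall area that needs extra samples. Put

$$b=n^{-1/d},\qquad \ell=\max\big\{b^{1+1/r},\ (A/n)^{1/(d-1)}\big\},$$

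omitting the second entry when $d=1$.

**Algorithm 2 (Multilevel matching).**

1. *Nested solves.* Let $\beta$ run downward through the scales $2^jb\le b_*$, $j\ge0$, with $b_*$ from Lemma 3 below. At each point of a $\beta$-net, make a fixed number of consecutive calls starting from the current predictor $\hat x$. Apply $Q_\beta$ to the resulting decisions and project onto $\mathcal X$ to obtain the next predictor. The first predictor is any feasible point.
2. *Bulk fit.* Apply $Q_b$ to the values $\sigma(w,\hat x(w))$ on the $b$-net to obtain $S^b$.
3. *Wall fit.* For weight cells, let $\Sigma$ be the union of the cell boundaries of $\operatorname{MEQ}_N(\rho[S^b])$. For front cells, let $\Sigma=\partial\Omega$. Apply $Q_\ell$ to the values $\sigma(w,\hat x(w))$ on an $\ell$-net to obtain $S^\ell$ on $\Omega\cap U_{2\ell}(\Sigma)$. Compute only the values needed there.
4. *Blend.* Set $S=(1-\chi)S^b+\chi S^\ell$. Here $\chi$ is a smooth cutoff at scale $\ell$, equal to one on $U_\ell(\Sigma)$ and supported in $U_{2\ell}(\Sigma)$.
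5. *Output.* Obtain weights $w_i$ and cells $\hat\tau_i$ from $\operatorname{MEQ}_N(\rho[S])$. Return the decisions $\hat x(w_i)$ and the density $\rho[S^b]$. The weight cells are the $\hat\tau_i$. For front cells, assign $y$ to $Y_i$ when the minimizer of $\|y-z-S(v)v\|$ over $v\in\Omega$ lies in $\hat\tau_i$, breaking ties lexicographically.

As in JSC, we count solver work separately from reconstruction and quadrature, which need no access to $f$.

## 4 Convergence Analysis

We first record the properties of the two operations.

**Lemma 3 (Reconstruction).** *There is $b_*\in(0,1]$ with the following property. Let $b\le b_*$, and let every point of $\Omega$ be within $b$ of a finite set $X\subset\Omega$. Let $g\in C^{k-1,1}(\Omega)$ with $k\le r$, and let the data $y$ differ from $g$ by at most $\varepsilon$ on $X$. Then $Q_by$ is smooth and*

$$\|Q_by-g\|_{C^j}\le Cb^{-j}(b^k+\varepsilon),\qquad 0\le j<k.$$

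*The value of $Q_by$ at $w$ uses only data within distance $Cb$ of $w$.*

**Proposition 2 (Stable equidistribution).** *For $\rho\in\mathcal D_\Lambda$, the output of $\operatorname{MEQ}_N(\rho)$ has the following properties.*

1. *Each cell is polyhedral, has $\rho$-mass $1/N$ and has diameter at most $C_{\rm d}h$. It contains all points of $\Omega$ within $ch$ of its weight.*
2. *Each cell boundary has area at most $Ch^{d-1}$. For $\ell\le h$, it is covered by $C(h/\ell)^{d-1}$ balls of radius $\ell$.*
3. *Replacing $\rho$ by $\rho'\in\mathcal D_\Lambda$ moves each weight, and each cell boundary in Hausdorff distance, by at most $C\|\rho-\rho'\|_\infty$.*

For Algorithm 1, write $e_t=\max_i\|x_i^{(t)}-x^\star(w_i^{(t)})\|$. Let $\widehat{\mathcal R}_\vartheta^{(t)}$ be the residual of the weight cells in round $t$.

**Theorem 1 (A lower floor for SURFACE).** *Suppose Assumptions 1–3 hold. Put $\omega=N^{-1/d}$ for plain values and $\omega=1$ for corrected values. There are constants $\bar b,c_0,C,N_0>0$ such that the following holds. If $N\ge N_0$, $\alpha\in(0,1]$ and*

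$$\eta_K\le\tfrac14,\qquad \alpha\eta_K\le c_0\omega,\qquad e_0\le c_0\omega,\tag{6}$$

*then for all $t\ge0$, Algorithm 1 satisfies*

$$\|\rho_t-\rho_\vartheta\|_\infty+\frac{e_t}{\omega}+\widehat{\mathcal R}_\vartheta^{(t)}\le C\Big[(1-\alpha/2)^t+N^{-(r-1)/d}\Big].$$

To compare with JSC, take $r=4$ and plain values. They require $\alpha\le\bar\alpha$, $\bar\alpha\gtrsim h^{3/2}$, $e_0\lesssim h^3$, and $\bar\alpha^2\eta_K\lesssim h^3$ with a sufficiently small constant. These conditions make $\eta_K$ small and give $\alpha\eta_K\lesssim h^{3/2}$, so they imply (6) for large $N$.

Their coupled error is $\|\rho_t-\rho_\vartheta\|_\infty+C_0(1+\alpha/h)e_t$, which is at most a constant times our left side. The floor therefore drops from $N^{-2/d}$ to $N^{-3/d}$ in the same error measures and with the same information. With corrected values, constant $K$ and $\alpha=1$ suffice.

Next, define

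$$\mathfrak r_A(N,n)=n^{-r/d}+N^{1/d}\,(A/n)^{r/(d-1)},\tag{7}$$

omitting the second term when $d=1$.

**Theorem 2 (Upper bound for every budget).** *Suppose Assumptions 1–3 hold and $\eta_K\le1/4$. There are $C,N_0$ such that, for $n\ge N\ge N_0$ and either type of cell, Algorithm 2 uses at most $Cn$ solver calls, corrected values and projections. The returned density and decisions have error at most $Cn^{-(r-1)/d}$. The cells satisfy $w_i\in\tau_i$, $\operatorname{diam}\tau_i\le Ch$, and*

$$\widehat{\mathcal R}_\vartheta\le C\,\mathfrak r_A(N,n).$$

For the lower bound we allow strong queries. A *query* returns either the problem data and all their derivatives at a chosen $x$, or the exact primal–dual solution of (1) and all its derivatives at a chosen $w\in\Omega$. Queries may be adaptive, and all other computation is free.

**Theorem 3 (Matching lower bound).** *Fix $M$, $\delta$, $r$ and $D_0>0$. There are $c,N_0>0$ and a family of problems, satisfying Assumptions 1–3 with uniform bounds and $\vartheta\equiv1$, such that the following holds for $n\ge N\ge N_0$. For every deterministic algorithm that makes at most $n$ queries and returns $N$ cells of a given type, there is a problem in the family on which*

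$$\max_i\operatorname{diam}\tau_i>D_0h\qquad\text{or}\qquad\widehat{\mathcal R}_\vartheta\ge c\,\mathfrak r_A(N,n).$$

*Moreover, every deterministic density estimate from $n$ queries has uniform error at least $cn^{-(r-1)/d}$ on some problem in the family.*

Multiplying $n$ by a constant changes (7) by a constant factor. Theorems 2 and 3 therefore identify (7) as the optimal rate, and Table 1 is the case $r=4$, $n=N$. There are three further consequences.

- The floor exponent in Theorem 1 cannot be improved with $N(\log N)^{O(1)}$ queries. This holds for the density for every $M$, and for the weight-cell residual for $M\ge3$.
- For front cells and $n=N$, the rate is $N^{-r/d}$ exactly when $d\le r+1$. For $r=4$ this gives the transition after $M=6$.
- The number of returned solutions imposes no floor by itself. For fixed $N$ and $\epsilon\to0$, residual $\epsilon$ costs $\Theta(\epsilon^{-d/r})$ queries.

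The theorems are proved in Appendix C.

## 5 Conclusion

The assumptions behind SURFACE allow a floor of $N^{-3/(M-1)}$, and cells specified in objective space allow a smaller one. Formula (7) gives the optimal residual for both kinds of cells, and it is attained with solver work proportional to the query budget.

The results are theoretical and concern TS on a fixed truncated simplex. We have not tracked how the constants and $N_0$ depend on the conditioning of the problem. The lower bounds cover deterministic methods, and we leave the randomized rate open.

## Appendix A: Proofs for Pareto-Front Geometry

Write $\mathbf c=(c_1,c_2)$. Let $\lambda>0$ be the multipliers of the displayed constraints in (1), and let $\mu$ be those of $\mathbf c$. The Karush–Kuhn–Tucker (KKT) conditions give

$$\lambda^\top w=1,\qquad Df(x^\star)^\top\lambda+D\mathbf c(x^\star)^\top\mu=0,\qquad \mu^\top\mathbf c(x^\star)=0.\tag{8}$$

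### A.1 Proof of Proposition 1

Compactness and uniqueness make $(x^\star,s^\star)$ continuous on $\Omega$, and $\min s^\star>0$. By LICQ the multipliers are unique and continuous. By strict complementarity the active set is locally constant.

Under LICQ, strict complementarity and second-order sufficiency, the active KKT equations have a nonsingular Jacobian in the primal–dual variables (Fiacco, 1976). These equations are $C^{r-2,1}$. The implicit function theorem and compactness of $\Omega$ give $(x^\star,s^\star,\lambda,\mu)\in C^{r-2,1}(\Omega)$.

Let $\dot x$ be the derivative of $x^\star$ in a direction $v\perp\mathbf 1$. Active constraints remain active, so $\mu^\top D\mathbf c\,\dot x=0$. Then (8) gives $\lambda^\top Df\,\dot x=0$. Differentiate $f(x^\star)=z+s^\star w$ and multiply by $\lambda^\top$ to obtain

$$\nabla s^\star\cdot v=-s^\star\lambda^\top v.$$

The right side is $C^{r-2,1}$, so $s^\star\in C^{r-1,1}(\Omega)$. ∎

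### A.2 Proof of Lemma 1

Use orthonormal coordinates adapted to $\mathbf 1^\perp\oplus\mathbb R\mathbf 1$, in which $w=(u,M^{-1/2})$. With $p=\nabla S$, the derivative of $Sw$ is

$$\begin{pmatrix}SI+up^\top\\ M^{-1/2}p^\top\end{pmatrix}.$$

Its vector of signed maximal minors is orthogonal to its columns, and so is $(-M^{-1/2}p,\ S+u\cdot p)$. The top minor equals $S^{d-1}(S+u\cdot p)$. Hence the first vector is $\pm S^{d-1}$ times the second. This extends by continuity to points where the top minor vanishes. Taking norms proves (2).

The expression under the root is positive when $S>0$. For small $a_0$, the quantity $F[S](w)$ is therefore a positive $C^2$ function of $(w,S(w),\nabla S(w))$ on a compact set containing all relevant arguments. This gives uniform upper, lower and Lipschitz bounds for $F[S]$, and it gives (3) after normalization.

Taylor's formula gives (4). The coefficients $a$ and $V$ are $C^1$ because $s^\star\in C^2$. The divergence theorem gives (5). ∎

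### A.3 Proof of Lemma 2

The first claim follows from $\mathbf 1^\top(f(x^\star)-z)=s^\star$ and Lipschitz continuity of $f$.

For an upper bound on $\sigma$, take $p=x^\star-x$. It is feasible, since convexity gives $c_1(x)+Dc_1(x)p\le c_1(x^\star)\le0$. Taylor's formula then gives $\sigma\le s^\star+Ce^2$.

For a lower bound, put $\mathcal L(x)=\lambda^\top(f(x)-z)+\mu^\top\mathbf c(x)$. By (8), $\mathcal L(x^\star)=s^\star$ and $\nabla\mathcal L(x^\star)=0$. The numbers $\lambda_mw_m$ are positive and sum to one. Every feasible $p$ satisfies $\mu^\top(\mathbf c(x)+D\mathbf c(x)p)\le0$. Thus the maximum in the definition of $\sigma$ is at least $\mathcal L(x)+\nabla\mathcal L(x)^\top p$, and

$$\sigma\ge\mathcal L(x)-\tfrac12\|\nabla\mathcal L(x)\|^2\ge s^\star-Ce^2.\qquad∎$$

## Appendix B: Details for the Algorithms

### B.1 Reconstruction and Proof of Lemma 3

**Construction.** Take a smooth lattice partition of unity $\{\psi_i\}$ at scale $b$. Its supports have diameter $O(b)$ and bounded overlap, and $\|D^j\psi_i\|_\infty\le Cb^{-j}$. For each support that meets $\Omega$, choose a point $v_i$ in the intersection and put

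$$\Omega_i=v_i+Lb\,(\Omega-v_i).$$

By convexity, $\Omega_i\subseteq\Omega$ when $b\le b_*:=1/L$.

The standard Lagrange nodes of degree $r-1$ in the simplex $\Omega_i$ determine polynomials of that degree. Replace each node by a nearest point of $X$. After rescaling $\Omega_i$ to $\Omega$, each node has moved by at most $1/L$. Fix $L\ge1$, depending only on $\Omega$ and $r$, so large that all such perturbed Vandermonde matrices have uniformly bounded inverses.

Let $p_i$ interpolate $y$ at the perturbed nodes, and set $Q_by=\sum_i\psi_ip_i$. This function is smooth and depends locally on the data.

**Error.** Let $T_i$ be the Taylor polynomial of $g$ of degree $k-1$ at $v_i$. The polynomial $p_i-T_i$ has nodal values $O(b^k+\varepsilon)$. By the Vandermonde bound and scaling, its derivatives of order $j$ are $O(b^{-j}(b^k+\varepsilon))$ on the support of $\psi_i$. On the part of that support in $\Omega$, the same bound holds for $T_i-g$ when $j<k$. Now apply the product rule to $Q_by-g=\sum_i\psi_i(p_i-g)$. ∎

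### B.2 Equidistribution and Proof of Proposition 2

**From the simplex to a cube.** Triangulate $[0,1]^d$ according to the ordering of the coordinates. The vertices of each simplex are the indicator vectors $\mathbf 1_I$ along a maximal chain of subsets of $\{1,\dots,d\}$. Send $0$ to $0$ and $\mathbf 1_I$ to $\mathbf 1_I/\#I$, and extend linearly on each simplex.

The images are the cones from $0$ over the barycentric subdivision of $\{y\ge0:\sum_jy_j=1\}$. We obtain a piecewise linear homeomorphism onto $\{y\ge0:\sum_jy_j\le1\}$, with determinant $1/d!$ on every piece. Composing with an affine bijection gives a bi-Lipschitz map $\Psi:[0,1]^d\to\Omega$ with constant Jacobian.

The pulled-back density $|\Omega|\,\rho\circ\Psi$ therefore has uniform upper, lower and Lipschitz bounds.

**Recursive boxes.** Let $m=\lfloor N^{1/d}\rfloor$, and give the cube the *count* $N$. At stage $j<d$, cut each box of count $k$ across coordinate $j$ into $m$ boxes. Their counts are $\lfloor k/m\rfloor$ or $\lceil k/m\rceil$, in a fixed order, and sum to $k$. At stage $d$, cut each box of count $k$ across coordinate $d$ into $k$ boxes of count one.

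Place all cuts so that every box has mass equal to its count divided by $N$. The cells are the images under $\Psi$ of the final boxes, and the weights are the images of their centers. Shared boundary points go to the cell of lowest index.

**Shape.** We have $m^d\le N\le2^dm^d$. After stage $j<d$, all counts therefore lie in $[m^{d-j},2^dm^{d-j}]$. So each child receives between $2^{-d}/m$ and $2^d/m$ of its parent's mass.

The cuts at stage $j$ are quantiles of a density on $[0,1]$, obtained by averaging over the cross-sections of the parent and normalizing. This density lies between two positive constants. Every final box thus has all side lengths comparable to $1/m$, and hence to $h$. Since $\Psi$ is piecewise linear and bi-Lipschitz, parts 1 and 2 follow.

**Stability.** Put $\varepsilon=\|\rho-\rho'\|_\infty$. Suppose that corresponding cuts before stage $j$ differ by $O(\varepsilon)$. Parameterize the cross-sections of two corresponding parents affinely by the unit cube. By the Lipschitz bound, their averaged densities differ by $O(\varepsilon)$, and so do their distribution functions.

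These functions have slopes bounded below, and the quantile levels depend only on $N$. Hence the cuts at stage $j$ differ by $O(\varepsilon)$. Induction over the $d$ stages proves part 3. ∎

**Finite precision.** Errors of size $\varepsilon\le ch$ in the cuts move the weights and walls by $O(\varepsilon)$. They change relative cell masses by $O(\varepsilon/h)$. The proofs below absorb $\varepsilon=\alpha h^r$ in Theorem 1 and $\varepsilon=b^{r+1}$ in Theorem 2.

### B.3 Cutoffs

For a bounded set $G$ and $\ell>0$, let $\chi_{G,\ell}$ be the indicator of $U_{\ell/2}(G)$, mollified at radius $\ell/4$. It takes values in $[0,1]$, equals one on $G$, and has compact support in $U_\ell(G)$. It satisfies $\|D^j\chi_{G,\ell}\|_\infty\le C_j\ell^{-j}$, with $C_j$ independent of $G$. Algorithm 2 uses $G=U_\ell(\Sigma)$.

## Appendix C: Proofs for the Convergence Analysis

### C.1 Proof of Theorem 1

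Put $q=1-\alpha/2$ and $\gamma_t=b_t^{r-1}$. The bandwidth rule gives $\gamma_{t+1}\ge q\gamma_t\ge\gamma_t/2$.

**One reconstruction.** Suppose $\rho_t\in\mathcal D_\Lambda$, $b_t\le b_*$ and $e_t\le\omega\gamma_t$. By Proposition 2, every point of $\Omega$ is within $b_t$ of a weight. By Lemma 2, plain values have error at most $Chb_t^{r-1}$, and corrected values have error at most $Cb_t^{2r-2}$. Both bounds are at most $Cb_t^r$.

Proposition 1 and Lemma 3 now give

$$\|S_t-s^\star\|_{C^j}\le Cb_t^{r-j},\qquad j\le2,$$

with $C$ independent of $\bar b$. Choose $\bar b\le b_*$ with $C\bar b^{r-2}\le a_0$. Then choose $N_0$ so that $C_{\rm d}h\le\bar b$, which makes $b_t\le b_0=\bar b$. Lemma 1 yields

$$\rho[S_t]\in\mathcal D_\Lambda,\qquad\|\rho[S_t]-\rho_\vartheta\|_\infty\le C_1\gamma_t.\tag{9}$$

**Induction.** Let $B=\max\{2C_1,\Lambda/\gamma_0\}$. We show that for all $t$,

$$\rho_t\in\mathcal D_\Lambda,\qquad\|\rho_t-\rho_\vartheta\|_\infty\le B\gamma_t,\qquad e_t\le\omega\gamma_t.\tag{10}$$

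This holds at $t=0$ if $c_0\le\gamma_0$. Assume it holds at $t$. By (9) and convexity, $\rho_{t+1}\in\mathcal D_\Lambda$. Moreover,

$$\|\rho_{t+1}-\rho_\vartheta\|_\infty\le\big((1-\alpha)B+\alpha C_1\big)\gamma_t\le qB\gamma_t\le B\gamma_{t+1}.$$

We also have $\|\rho_{t+1}-\rho_t\|_\infty\le\alpha(B+C_1)\gamma_t$. By Proposition 2 and Lipschitz continuity of $x^\star$, each exact solution moves by at most $C_2\alpha\gamma_t$. Hence

$$e_{t+1}\le\eta_K(\omega+C_2\alpha)\gamma_t\le\big(\tfrac14+C_2c_0\big)\omega\gamma_t\le\omega\gamma_{t+1},$$

provided $c_0\le1/(4C_2)$. This proves (10).

**Residual.** Each cell has $\rho_t$-mass $1/N$, so its volume is at most $\Lambda/N$. Therefore $\widehat{\mathcal R}_\vartheta^{(t)}\le\Lambda B\gamma_t$. Finally, $\gamma_t\le C(q^t+h^{r-1})$. ∎

### C.2 Proof of Theorem 2

Since $A\le1/h\le1/b$, the scales satisfy

$$b^{1+1/r}\le\ell\le b\le h,\qquad A\ell^{-(d-1)}\le n,\qquad b^r+\ell^r/h\le2\,\mathfrak r_A(N,n).\tag{11}$$

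We take $N_0$ large, so that all these scales are small.

**Step 1: Nested solves.** We maintain decision error at most $\beta^{r-1}$ on the $\beta$-net. At the first scale, $\beta>b_*/2$ and $\mathcal X$ is bounded, so a constant number of calls per point suffices.

Given this accuracy, apply Lemma 3 to $x^\star$ with $k=r-1$. Projection onto the convex set $\mathcal X$ does not increase the error. The predictor therefore has uniform error at most $C\beta^{r-1}$. At each point of the next net, a constant number of calls reduces this to $(\beta/2)^{r-1}$.

The nets contain $\sum_\beta O(\beta^{-d})=O(n)$ points in total. The final predictor has error $O(b^{r-1})$, which is the claimed decision accuracy.

**Step 2: Reconstruction.** By Lemma 2, every value $\sigma(w,\hat x(w))$ has error at most

$$Cb^{2r-2}\le Cb^{r+1}\le C\ell^r.$$

For $j\le2$, Lemma 3 gives $C^j$ errors $O(b^{r-j})$ for $S^b$ and $O(\ell^{r-j})$ for $S^\ell$. By Lemma 1, $\rho[S^b]$ lies in $\mathcal D_\Lambda$ and has the claimed error $O(b^{r-1})$.

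The set $\Sigma$ is covered by $CA\ell^{-(d-1)}$ balls of radius $\ell$. For weight cells this follows from Proposition 2 and $Nh^{d-1}=A$. By locality of $Q_\ell$ and (11), the wall fit needs $O(n)$ values.

Put $\phi=S-s^\star=(1-\chi)(S^b-s^\star)+\chi(S^\ell-s^\star)$. The product rule gives $\|\phi\|_{C^j}\le Cb^r\ell^{-j}$ for $j\le2$. Since $r\ge3$, we have $b^r\ell^{-2}\le b^{r-2-2/r}\le b^{1/3}$. Consequently

$$\|\phi\|_\infty+\|\phi\|_{C^1}^2\le Cb^r,\qquad \|\phi\|_{C^1}\le Cb^{1/3}\ell,\qquad\|\phi\|_{C^2}\le a_0,\tag{12}$$

$$|\phi|\le C\ell^r\quad\text{on }\Omega\cap U_\ell(\Sigma).\tag{13}$$

In particular, $\rho[S]\in\mathcal D_\Lambda$. Steps 3 and 4 show, for the two types of cells, that

$$\Big|\int_{\tau_i}F[s^\star]-\int_{\hat\tau_i}F[S]\Big|\le C\big(b^rh^d+\ell^rh^{d-1}\big).\tag{14}$$

**Step 3: Weight cells.** Here $\tau_i=\hat\tau_i$. By (3) and Step 2, both $\rho[S]$ and $\rho[S^b]$ are within $Cb^{1/3}\ell$ of $\rho_\vartheta$. Part 3 of Proposition 2 then shows that $\partial\hat\tau_i\subset U_\ell(\Sigma)$. Insert (12) and (13) into (5) to obtain (14).

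**Step 4: Front cells.** Let $P(v)=z+S(v)v$. This map is uniformly $C^2$. It is uniformly bi-Lipschitz, because its inverse is $y\mapsto(y-z)/\mathbf 1^\top(y-z)$.

*The closest-point map.* Any minimizer $v\in\Omega$ of $\frac12\|P(v)-P^\star(w)\|^2$ satisfies $\|P(v)-P(w)\|\le2\|P(w)-P^\star(w)\|$. Hence $\|v-w\|\le C|\phi(w)|$. On the convex set of points of $\Omega$ within $Cb^r$ of $w$, the Hessian of the objective is $DP^\top DP+O(b^r)$, which is positive definite.

The minimizer $\Phi(w)$ is therefore unique and continuous in $w$, and $\tau_i=\Phi^{-1}(\hat\tau_i)$. For some constant $C_3$,

$$\|\Phi(w)-w\|\le C_3b^r\ \text{ on }\Omega,\qquad\|\Phi(w)-w\|\le C_3\ell^r\ \text{ on }\Omega\cap U_\ell(\partial\Omega).\tag{15}$$

Together with Proposition 2, this gives $w_i\in\tau_i$ and $\operatorname{diam}\tau_i\le Ch$.

*The exceptional layer.* Define

$$\Omega'=\{w\in\operatorname{int}\Omega:\Phi(w)\in\operatorname{int}\Omega\},\qquad \Gamma=\{w\in\Omega:\operatorname{dist}(w,\partial\Omega)\le C_3\ell^r\}.$$

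We claim that $\Omega\setminus\Gamma\subseteq\Omega'\cap\Phi(\Omega')$. Let $v\in\Omega\setminus\Gamma$. Put $\varrho=C_3\ell^r$ if $\operatorname{dist}(v,\partial\Omega)\le\ell/2$, and $\varrho=C_3b^r$ otherwise.

Since $b^r=o(\ell)$, the closed ball of radius $\varrho$ about $v$ lies in $\operatorname{int}\Omega$, and (15) gives $\|\Phi(w)-w\|\le\varrho$ on it. Thus $v\in\Omega'$. The map $w\mapsto v+w-\Phi(w)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $w$. Then $\Phi(w)=v$ and $w\in\Omega'$, which proves the claim.

*Change of variables.* For $w\in\Omega'$, put $B=DP(\Phi(w))$ and $B_\star=DP^\star(w)$. Optimality gives

$$B^\top\big(P(\Phi(w))-P^\star(w)\big)=0.\tag{16}$$

By (12) and (15), $\|B-B_\star\|\le Cb^{r/2}$.

Suppose $\Phi(w)=\Phi(w')$ with $w,w'\in\Omega'$. Then $\|w-w'\|\le Cb^r$, and (16) gives

$$0=B^\top\big(P^\star(w)-P^\star(w')\big)=\big(B^\top B+O(b^{r/2})\big)(w-w').$$

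So $\Phi$ is injective on $\Omega'$. By the implicit function theorem applied to (16), it is $C^1$ there, with

$$D\Phi=\big(B^\top B+O(b^r)\big)^{-1}B^\top B_\star.$$

Let $\Pi$ be the orthogonal projector onto the range of $B$. Then $B\,D\Phi=\Pi B_\star+O(b^r)$. Also $(I-\Pi)B_\star=(I-\Pi)(B_\star-B)=O(b^{r/2})$. By Pythagoras,

$$(B\,D\Phi)^\top(B\,D\Phi)=B_\star^\top B_\star+O(b^r).$$

Take determinants and use $\|P(\Phi(w))-P^\star(w)\|\le Cb^r$ to compare the values of $\vartheta$. This gives

$$F[S](\Phi(w))\,|\det D\Phi(w)|=F[s^\star](w)\,\big(1+O(b^r)\big).$$

It follows that

$$\int_{\hat\tau_i\cap\Phi(\Omega')}F[S]=\big(1+O(b^r)\big)\int_{\tau_i\cap\Omega'}F[s^\star].$$

The omitted parts of $\tau_i$ and $\hat\tau_i$ lie in $\Gamma$ and have diameter $O(h)$. Their volume is therefore $O(\ell^rh^{d-1})$. This proves (14).

**Step 5: Normalization.** Each $\hat\tau_i$ has $F[S]$-mass $\hat Z/N$, where $\hat Z=\int_\Omega F[S]\ge c$. By (11) and (14),

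$$\int_{\tau_i}F[s^\star]=\frac{\hat Z}{N}\big(1+O(\mathfrak r_A)\big).$$

Summing over $i$ gives $\int_\Omega F[s^\star]=\hat Z(1+O(\mathfrak r_A))$. Since $\mathfrak r_A\le2h^{r-1}$ is small, dividing the two estimates proves the residual bound. ∎

### C.3 Proof of Theorem 3

**The family.** We use radial problems of the same form as the controlled example of JSC. Let $z=0$, $\vartheta\equiv1$ and $\mathcal X=\{x:\mathbf 1^\top x=1,\ x_m\ge\delta/2\}$. Put

$$f(x)=s(x)\,x,\qquad s=s_0+\phi,\qquad s_0(w)=1+\kappa\|u\|^2.$$

Here $\phi$ ranges over the smooth compactly supported functions on the hyperplane with $\|\phi\|_{C^r}\le\kappa$. We extend $s$ to be constant along $\mathbf 1$. The constant $\kappa>0$ is small and fixed.

For $x\in\mathcal X$ and $w\in\Omega$, the coordinates of $x-w$ sum to zero. Hence $\max_m x_m/w_m\ge1+\|x-w\|/(2M)$. For small $\kappa$ we have $\operatorname{Lip}(s)<\min s/(2M)$ on $\mathcal X$. The unique solution of (1) is then $x^\star(w)=w$, $s^\star(w)=s(w)$.

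The active constraints are the $M$ displayed constraints and the equality. A direction $(v,\dot s)$ in the kernel of their Jacobian satisfies

$$\mathbf 1^\top v=0,\qquad sv+(\nabla s\cdot v-\dot s)\,w=0.$$

Summing coordinates gives $\dot s=\nabla s\cdot v$, and hence $v=0$ and $\dot s=0$. The Jacobian is square, so LICQ holds.

The multipliers are $\lambda=\mathbf 1+((w\cdot\nabla s)\mathbf 1-\nabla s)/s$, which are positive for small $\kappa$. The critical cone is therefore $\{0\}$, and second-order sufficiency holds. Thus Assumptions 1–3 hold, with bounds uniform over the family.

**First variation at $s_0$.** Since $\nabla s_0=2\kappa u$, formula (2) gives $V=g(u)\,u$ with $g$ smooth and positive. At $u=0$ we have $g=1+2\kappa/M$ and $a=d$. Hence

$$(a-\operatorname{div}V)\big|_{u=0}=-2d\kappa/M<0.$$

Fix $r_0>0$ such that the ball $\{\|u\|\le3r_0\}$ lies in $\operatorname{int}\Omega$ and $a-\operatorname{div}V\le-c$ on it. Let $\mathcal A=\{r_0\le\|u\|\le2r_0\}$. Since $u=0$ is an interior point of the simplex, $V\cdot\nu\ge c$ on every facet of $\Omega$.

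**Two indistinguishable problems.** Each answer depends only on $s$ near one point of the hyperplane. Run the algorithm on $s_0$, and let $\mathcal Q$ be the set of these points, so $\#\mathcal Q\le n$. If $\phi$ vanishes near $\mathcal Q$, the algorithm gives the same output on $s_1=s_0+\phi$.

For $j=0,1$, let $\tau_i^j$ be the resulting cells, $m_i^j=\int_{\tau_i^j}F[s_j]$ and $Z^j=\sum_im_i^j$. The cells $\tau_i^0$ and $\tau_i^1$ agree outside $\operatorname{supp}\phi$. Let $R$ be the larger of the two residuals.

We may assume that all diameters are at most $D_0h$ and that $R\le1/2$. Otherwise the conclusion already holds, since $\mathfrak r_A\le2$. Every cell then has volume comparable to $1/N$.

In each construction below, the center or a vertex of $\Omega$ is at distance at least $c$ from $\operatorname{supp}\phi$. For large $N$, the cell containing that point misses $\operatorname{supp}\phi$ in both problems, so its two masses agree. Since $|Nm_i^j/Z^j-1|\le R$, we get $|Z^1-Z^0|\le CR$. It follows that

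$$|m_i^1-m_i^0|\le CR/N\quad\text{for every }i.\tag{17}$$

Let $I$ be the set of indices $i$ for which $\tau_i^0$ or $\tau_i^1$ meets $\operatorname{supp}\phi$. All other masses are unchanged, so

$$|Z^1-Z^0|\le CR\,\#I/N.\tag{18}$$

Below, $c_1$ and $\epsilon$ are small fixed constants. The choice of $\epsilon$ ensures $\|\phi\|_{C^r}\le\kappa$.

**(a) The bulk term.** Let $\ell=c_1n^{-1/d}$ and $G=\mathcal A\setminus U_\ell(\mathcal Q)$. For small $c_1$ we have $|G|\ge|\mathcal A|/2$. Take $\phi=\epsilon\ell^r\chi_{G,\ell}$. By (5) with $\tau=\Omega$,

$$Z^1-Z^0\le-c\ell^r+C\ell^{2r-2}.$$

For large $N$ the first term dominates, and (18) gives $R\ge cn^{-r/d}$. This applies to both types of cells and settles the residual bound for $d=1$.

**(b) The outer boundary, $d\ge2$.** Let $\ell=c_1n^{-1/(d-1)}\le h$ and $G=\partial\Omega\setminus U_\ell(\mathcal Q)$. Each query removes boundary area $O(\ell^{d-1})$. For small $c_1$, the set $G$ therefore retains half of the boundary area.

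Take $\phi=\epsilon\ell^r\chi_{G,\ell}$. Its support has volume $O(\ell)$, so (5) gives

$$Z^1-Z^0\ge c\ell^r-C\ell^{r+1}-C\ell^{2r-2}\ge c'\ell^r.$$

In each problem, the cells meeting $\operatorname{supp}\phi$ lie within $O(h)$ of $\partial\Omega$. Comparing volumes gives $\#I\le CNh$. By (18),

$$R\ge c\,\ell^r/h\ge c'N^{1/d}n^{-r/(d-1)}.$$

Together with (a), this proves the bound for front cells.

**(c) Weight cells, $d\ge2$.** Now $\tau_i^0=\tau_i^1$. Write $\theta(w)=u/\|u\|$. Choose $C_4$, depending only on $D_0$ and $r_0$, with the following property: if $\|u_0\|\le3r_0$, $\big|\|u\|-\|u_0\|\big|\le(D_0+1)h$, and $\theta(w)$ is within $h$ of the direction of a point of a cell $\tau\ni w_0$, then $w\in U_{C_4h}(\tau)$. Here $u_0=w_0-\mathbf 1/M$.

At least $cN$ cells meet $\mathcal A$. By the volume and diameter bounds, each query point is within $C_4h$ of only $O(1)$ cells. Some cell $\tau$ meeting $\mathcal A$ therefore has at most $Cn/N$ query points in $U_{C_4h}(\tau)$. Call this set $\mathcal Q'$, and fix $w_0\in\tau$. For large $N$, the set $U_{C_4h}(\tau)$ lies in $\{r_0/2\le\|u\|\le3r_0\}$.

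Let $\ell=c_1h(N/n)^{1/(d-1)}\le h$ and $G=\theta(\tau)\setminus U_\ell(\theta(\mathcal Q'))$. The points of $\tau$ whose direction is not in $G$ have total volume at most $C(n/N)\ell^{d-1}h$. For small $c_1$ this is at most $|\tau|/2$.

Choose a smooth $\zeta$, supported in $(-D_0-1,D_0+1)$, with $\zeta(t)=t$ on $[-D_0,D_0]$. Set

$$\phi(w)=\epsilon\,\ell^r\,\zeta\Big(\frac{\|u\|-\|u_0\|}{h}\Big)\,\chi_{G,\ell}(\theta(w)).$$

Since $\ell\le h$, its $C^r$ norm is $O(\epsilon)$. It is supported in $U_{C_4h}(\tau)$ and vanishes near $\mathcal Q'$. Hence it vanishes near all of $\mathcal Q$.

Because $V$ is radial, on $\tau$ we have

$$V\cdot\nabla\phi=g(u)\,\|u\|\,\epsilon\,\ell^rh^{-1}\chi_{G,\ell}(\theta(w)).$$

This is nonnegative on $\tau$ and at least $c\ell^r/h$ on half of its volume. By (4), the mass of $\tau$ changes by at least

$$|\tau|\,\big(c\ell^r/h-C\ell^r-C\ell^{2r-2}\big)\ge c'\ell^r/(hN).$$

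By (17),

$$R\ge c\,\ell^r/h\ge c'N^{1/d}\big(N^{1/d}/n\big)^{r/(d-1)}.$$

Together with (a), this proves the bound for weight cells.

**(d) The density.** This part uses no cells. With $\ell$ as in (a), choose $w_0\in\mathcal A\setminus U_\ell(\mathcal Q)$ and put $\phi=\epsilon\ell^r\chi_{\{w_0\},\ell}$.

Along the ray from the center through $w_0$, the function $\phi$ falls from $\epsilon\ell^r$ to zero within distance $\ell$. Hence $|V\cdot\nabla\phi|\ge c\ell^{r-1}$ at some point. By (4), $\|F[s_1]-F[s_0]\|_\infty\ge c\ell^{r-1}$. By (5), $|Z^1-Z^0|\le C\ell^r$.

The two target densities thus differ by at least $cn^{-(r-1)/d}$ in the uniform norm. The algorithm returns the same estimate for both, so it errs by at least half this amount on one of them. ∎
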